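\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\ep}{\epsilon}
\newcommand{\db}{\mathrm{d_B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\PDP}{\mathcal{P}_{\mathrm{DP}}}
\newcommand{\POPT}{\mathcal{P}_{\mathrm{OPT}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{A Short Proof of the Accuracy Bounds for\\ Differentially Private Persistence Diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

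\begin{document}
\maketitle

\begin{abstract}
Kang, Kim, Sohn, and Awan privatized the persistence diagram of the $L^1$-distance to measure (DTM) with an exponential mechanism. Their main result bounds its error on $n$ points in $\mathbb{R}^d$ by $\tilde O_p(1/(n\ep)+n^{-1/d})$, and a companion lower bound excludes error $o_p(1/(n\ep))$ for every $\ep$-differentially private mechanism. We give short, elementary proofs of both. The upper bound comes from writing the DTM as an integral of masses of balls. This removes optimal transport from the argument and replaces $n^{-1/d}$ by $n^{-1/2}$. The lower bound comes from the triangle inequality and the diagrams of one ball and of two balls. Our upper bound implies the original one for $d\ge2$ and improves it for $d\ge3$. For $d=1$ we show that the original rate is false and that $n^{-1/2}$ is the correct replacement.
\end{abstract}

\section{Introduction}

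Topological data analysis (TDA) describes a data set through features such as its clusters and loops, usually summarized in a persistence diagram; see \citet{Carlsson} for an overview. A diagram built from the distance to the data can be ruined by one outlier. The distance to a measure (DTM) of \citet{CCM} avoids this by averaging over a fixed fraction of the nearest points.

Insensitivity to single points is also what differential privacy (DP) asks for \citep{DMNS}. A private algorithm must have nearly the same output distribution whether or not one record is altered, and the central question is how much accuracy this costs. A standard reference is \citet{DR}.

\citet{KKSA} brought the two subjects together. They sampled a private version of the $L^1$-DTM diagram from the exponential mechanism of \citet{MT}, and in their Section 4.2 they proved an upper bound on its error, which is their main theorem, and a lower bound for all private mechanisms. Their upper bound relies on the Wasserstein stability of the DTM and on the theorem of \citet{FG} on Wasserstein convergence of empirical measures. Their lower bound takes three lemmas, the first of which examines the diagrams of a family of three-cluster data sets in five cases. We know of no other proof of these results.

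Our tools all have precedents. Integrating the DTM over radii instead of quantiles appears in \citet{CFLMRW} and in \citet{CMM}. The latter authors showed that Wasserstein stability gives suboptimal rates, and obtained nearly parametric uniform rates from a local analysis of empirical processes and a covering argument; see also \citet{GAR}. Thus the rate $n^{-1/2}$ for the non-private DTM is known, and we only supply a direct proof of the version that is needed. On the privacy side, the comparison of two data sets at Hamming distance about $1/\ep$ is standard \citep{HT,CH,AD} and is also used by \citet{KKSA}, from whom we take the two-cluster data set. Cutting a path of data sets into short steps is the usual hybrid argument.

\vspace{2mm}
\noindent{\bf Our Contributions}: We keep the mechanism of \citet{KKSA} and simplify its analysis. The only outside results in our proofs of the two theorems are the stability of persistence diagrams and Hoeffding's lemma.
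\begin{itemize}
\item We derive both the sensitivity and the estimation error from one pointwise inequality for the DTM. No Wasserstein distance appears.
\item We prove the upper bound by comparing the private output with a single competitor, the rounded population diagram. The resulting rate is $\tilde O_p(1/(n\ep)+n^{-1/2})$.
\item We prove the lower bound, with explicit constants, without any case analysis. The hard pair of data sets is found by the triangle inequality, so its diagrams are never computed.
\end{itemize}

\noindent{\bf Organization:} Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:sens} treats the sensitivity and the estimation error, and Section~\ref{sec:mech} states the two theorems. Section~\ref{sec:disc} comments on their scope. Appendix~\ref{app:proofs} contains the proofs. Appendix~\ref{app:ex} contains two examples, which the proofs do not use.

\section{Preliminaries}\label{sec:prelim}

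This section collects the definitions we need from TDA and DP.

\paragraph{Notation}
Data sets are $n$-tuples, $n\ge2$, of points in a bounded set $E\subset\mathbb{R}^d$ of diameter $R>0$. The closed convex hull $C$ of $E$ also has diameter $R$. We write $B(x,t)$ for a closed Euclidean ball, $H$ for the Hamming distance, $\mu_D$ for the empirical measure of $D$, and $z_+=\max\{z,0\}$. A resolution $m\in(0,1)$ and a top homological degree $\ell\ge0$ are fixed, and $k=\lceil mn\rceil$. The symbol $\tilde O_p$ means $O_p$ up to a power of $\log n$.

\subsection{Persistence Diagrams of the DTM}

Let $\nu$ be a probability measure on $E$. Put $G_x(t)=\nu(B(x,t))$ and $G_x^{-1}(u)=\inf\{t\ge0:G_x(t)\ge u\}$. The $L^1$-DTM at resolution $s\in(0,1]$ is
\[
\delta_{\nu,s}(x)=\frac1s\int_0^s G_x^{-1}(u)\,du .
\]
It is $1$-Lipschitz in $x$, because $B(x,t)\subseteq B(x',t+\|x-x'\|)$. For a population $\mu$ we set $\delta_\mu=\delta_{\mu,m}$. For a data set we set $\delta_D=\delta_{\mu_D,k/n}$, the mean distance to the $k$ nearest data points. Our proofs work equally well with $\delta_D=\delta_{\mu_D,m}$.

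Let $\cP_q(\mu)$ and $\cP_q(D)$ be the $q$th persistence diagrams, over a fixed field, of the sub-level sets of these functions. The domain may be taken to be either $\mathbb{R}^d$ or $C$. Indeed, sliding $x$ straight to its nearest point in $C$ does not increase its distance to any point of $E$, so each sub-level set deformation retracts onto its intersection with $C$. We work on $C$, where the DTM takes values in $[0,R]$.

The mechanism releases points of the triangle $\mathcal T=\{(x,y):0\le x\le y\le R\}$, so the one component that never dies must be given a finite death time. We record it as dying at $R$. Then all diagrams lie in $\mathcal T$.

\subsection{The Bottleneck Distance}

The bottleneck distance $\db$ between two diagrams is the infimum, over all matchings, of the largest sup-norm displacement of a point. Points may be matched to the diagonal, which for $(x,y)$ costs $(y-x)/2$. For tuples such as $\cP(D)=(\cP_0(D),\dots,\cP_\ell(D))$, we let $\db$ be the sum over the degrees.

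\begin{proposition}[Stability: \citealp{CEH,CSGO}]\label{prop:stab}
If $f$ and $g$ are continuous real functions on a compact triangulable space, then their sub-level set diagrams in each degree are at bottleneck distance at most $\sup|f-g|$.
\end{proposition}

The set $C$ is compact and convex, hence triangulable, and replacing the death time $\infty$ by $R$ does not increase the cost of a matching. So Proposition~\ref{prop:stab} applies to our diagrams.

\subsection{Differential Privacy}

\begin{definition}[$\ep$-DP: \citealp{DMNS}]
A mechanism $\cM$ is $\ep$-DP if $\PP(\cM(D)\in S)\le e^{\ep}\,\PP(\cM(D')\in S)$ for all measurable $S$ whenever $H(D,D')\le1$.
\end{definition}

Applying the definition $K$ times gives group privacy:
\begin{equation}\label{eq:group}
\PP(\cM(D)\in S)\le e^{K\ep}\,\PP(\cM(D')\in S)\qquad\text{if }H(D,D')\le K .
\end{equation}

\section{Sensitivity and Estimation Error of the $L^1$-DTM Diagrams}\label{sec:sens}

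We need to know how far a diagram moves when one record changes, and when the population is replaced by a sample. The DTM depends on a measure only through the masses of balls, and the following lemma makes this quantitative.

\begin{lemma}\label{lem:ball}
Let $\nu,\nu'$ be probability measures on $E$, let $0<s\le s'\le1$, and let $x\in C$. Then
\[
|\delta_{\nu,s}(x)-\delta_{\nu',s'}(x)|\le\frac1s\int_0^R\big|\nu(B(x,t))-\nu'(B(x,t))\big|\,dt+\frac{R(s'-s)}{s}.
\]
\end{lemma}

The last term only accounts for rounding $mn$ up to $k$. The empirical mass of a ball moves by at most $1/n$ when a record changes, and it fluctuates by about $n^{-1/2}$ under sampling. These two facts give the next two results.

\begin{corollary}[Sensitivity]\label{cor:sens}
If $H(D,D')\le1$, then $\db(\cP(D),\cP(D'))\le\Delta:=(\ell+1)R/(mn)$.
\end{corollary}

\begin{proposition}[Estimation error]\label{prop:est}
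Let $D$ be an i.i.d.\ sample of size $n$ from any probability measure $\mu$ on $E$, and let $0<\beta<1$. With probability at least $1-\beta$,
\[
\db(\cP(D),\cP(\mu))\le\eta:=\frac{(\ell+1)R}{m}\left(\sqrt{\frac{d\log(3n)+\log(2/\beta)}{2n}}+\frac3n\right).
\]
\end{proposition}

The proofs are in Appendix~\ref{app:3}.

\section{Accuracy of the Exponential Mechanism with the $L^1$-DTM}\label{sec:mech}

We first recall the mechanism of \citet{KKSA}, and then state the upper and lower bounds. The proofs are in Appendix~\ref{app:4}.

\subsection{Sampling a Private Diagram}

Fix positive integers $M$ and $N$. Take a grid of at most $N^2$ points of $\mathcal T$ that comes within sup-norm distance $R/N$ of every point of $\mathcal T$, such as $\{(iR/N,jR/N):1\le i\le j\le N\}$. Let $\cY$ be the set of $(\ell+1)$-tuples of diagrams, each made of at most $M$ grid points. Then
\begin{equation}\label{eq:count}
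\log|\cY|\le(\ell+1)M\log(N^2+1).
\end{equation}
Given $D$ and $\ep>0$, the mechanism outputs $\PDP\in\cY$ with
\begin{equation}\label{eq:mech}
\PP(\PDP=\cQ\mid D)\ \propto\ \exp\Big(-\frac{\ep}{2\Delta}\,\db(\cQ,\cP(D))\Big).
\end{equation}
The following are the usual guarantees of an exponential mechanism \citep{MT,DR}.

\begin{lemma}\label{lem:mech}
The mechanism \eqref{eq:mech} is $\ep$-DP. For every $D$, every $\cQ\in\cY$ and every $0<\beta<1$, with probability at least $1-\beta$,
\[
\db(\PDP,\cP(D))\le\db(\cQ,\cP(D))+\tau,\qquad \tau:=\frac{2\Delta}{\ep}\log\frac{|\cY|}{\beta}.
\]
\end{lemma}

\subsection{Upper and Lower Bounds on the Error}

Let $\POPT$ be any tuple closest to $\cP(D)$ among the tuples of diagrams in $\mathcal T$ with at most $M$ points each. We include it only because it appears in the original statement.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $D$ be an i.i.d.\ sample from a probability measure $\mu$ on $E$ whose diagrams $\cP_0(\mu),\dots,\cP_\ell(\mu)$ are finite. Take $M=\lceil\log n\rceil$ and $N=n$. Then
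\begin{align*}
\db(\PDP,\cP(\mu))&\le\db(\PDP,\POPT)+\db(\POPT,\cP(\mu))\\
&=O_p\left(\frac{(\ell+1)^2\log^2n}{n\ep}+(\ell+1)\sqrt{\frac{\log n}{n}}\right).
\end{align*}
In particular, for $d\ge2$ this is $\tilde O_p\big((\ell+1)^2/(n\ep)+(\ell+1)\,n^{-1/d}\big)$.
\end{theorem}

The last assertion is the main theorem of \citet{KKSA}. They state it without a restriction on $d$, but Example~\ref{ex:one} shows that it fails for $d=1$.

\begin{remark}
Finiteness is not an added hypothesis: diagrams are finite multisets in \citet{KKSA}, and their proof uses $M\ge|\cP_q(\mu)|$. Our inequality \eqref{eq:oracle} holds without it. That inequality bounds the error by $\alpha+2\eta+\tau$, where $\alpha$ is the distance from $\cP(\mu)$ to $\cY$, and no output in $\cY$ has error below $\alpha$.
\end{remark}

\begin{remark}\label{rem:opt}
The original proof passes through the claim that $\db(\PDP,\POPT)=\tilde O_p((\ell+1)^2M/(n\ep))$ when $N=n$. If $\ep\le1$ and each $\cP_q(D)$ has at most $M$ points, this follows from Lemma~\ref{lem:mech} with $\cQ$ the rounding of $\cP(D)=\POPT$. For general $M$ and $D$ it can fail (Example~\ref{ex:two}). Our proof does not need it.
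\end{remark}

The term $1/(n\ep)$ cannot be avoided by using another mechanism.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $a,b\in E$ be distinct, let $2k\le n$, and let $0<\ep\le1$. For every $\ep$-DP mechanism $\cM$ that outputs a persistence diagram, there is a data set $D\in\{a,b\}^n$ such that
\[
\PP\left(\db(\cM(D),\cP_0(D))\ge\frac{\|a-b\|}{8\lceil2k\ep\rceil}\right)\ge\frac1{1+e}.
\]
In particular, if $m<1/2$ and $1/n\le\ep\le1$, then no $\ep$-DP mechanism achieves $\db(\cM(D),\cP_0(D))=o_p(1/(n\ep))$ for all data sets $D$ of size $n$.
\end{theorem}

The idea is that $k$ changes turn one cluster into two, which moves the diagram by a constant. If the changes are made in batches of about $1/\ep$, then some batch moves it by order $1/(k\ep)$, and a private mechanism cannot reliably detect a single batch.

\section{Discussion}\label{sec:disc}

The proof of Theorem~\ref{thm:lower} uses only that two data sets have well-separated diagrams. It therefore applies to other filtrations and higher homological degrees as soon as one such pair is known. It also does not require the midpoint of $a$ and $b$ to lie in $E$, as the original construction does.

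Two limitations of the original analysis remain. The guarantees concern exact sampling from \eqref{eq:mech}, and so do not cover a Markov chain approximation. We also do not determine whether the logarithms and the factor $(\ell+1)^2$ in Theorem~\ref{thm:upper} are necessary.

\begin{thebibliography}{99}
\small
\bibitem[Asi and Duchi(2020)]{AD}
H.~Asi and J.~C. Duchi. Near instance-optimality in differential privacy. arXiv:2005.10630, 2020.

\bibitem[Carlsson(2009)]{Carlsson}
G.~Carlsson. Topology and data. \emph{Bulletin of the American Mathematical Society}, 46:255--308, 2009.

\bibitem[Chaudhuri and Hsu(2012)]{CH}
K.~Chaudhuri and D.~Hsu. Convergence rates for differentially private statistical estimation. In \emph{ICML}, 2012.

\bibitem[Chazal et~al.(2011)]{CCM}
F.~Chazal, D.~Cohen-Steiner, and Q.~M\'erigot. Geometric inference for probability measures. \emph{Foundations of Computational Mathematics}, 11:733--751, 2011.

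\bibitem[Chazal et~al.(2016a)]{CSGO}
F.~Chazal, V.~de~Silva, M.~Glisse, and S.~Oudot. \emph{The Structure and Stability of Persistence Modules}. Springer, 2016.

\bibitem[Chazal et~al.(2016b)]{CMM}
F.~Chazal, P.~Massart, and B.~Michel. Rates of convergence for robust geometric inference. \emph{Electronic Journal of Statistics}, 10:2243--2286, 2016.

\bibitem[Chazal et~al.(2018)]{CFLMRW}
F.~Chazal, B.~Fasy, F.~Lecci, B.~Michel, A.~Rinaldo, and L.~Wasserman. Robust topological inference: Distance to a measure and kernel distance. \emph{Journal of Machine Learning Research}, 18(159):1--40, 2018.

\bibitem[Cohen-Steiner et~al.(2007)]{CEH}
D.~Cohen-Steiner, H.~Edelsbrunner, and J.~Harer. Stability of persistence diagrams. \emph{Discrete \& Computational Geometry}, 37:103--120, 2007.

\bibitem[Dwork and Roth(2014)]{DR}
C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. \emph{Foundations and Trends in Theoretical Computer Science}, 9:211--407, 2014.

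\bibitem[Dwork et~al.(2006)]{DMNS}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem[Fournier and Guillin(2015)]{FG}
N.~Fournier and A.~Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probability Theory and Related Fields}, 162:707--738, 2015.

\bibitem[Gu et~al.(2019)]{GAR}
X.~Gu, L.~Akoglu, and A.~Rinaldo. Statistical analysis of nearest neighbor methods for anomaly detection. In \emph{NeurIPS}, 2019.

\bibitem[Hardt and Talwar(2010)]{HT}
M.~Hardt and K.~Talwar. On the geometry of differential privacy. In \emph{STOC}, 2010.

\bibitem[Hoeffding(1963)]{Hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Kang et~al.(2024)]{KKSA}
T.~Kang, S.~Kim, J.~Sohn, and J.~Awan. Differentially private topological data analysis. \emph{Journal of Machine Learning Research}, 25(189):1--42, 2024. arXiv:2305.03609.

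\bibitem[McSherry and Talwar(2007)]{MT}
F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.
\end{thebibliography}

\appendix

\section{Proofs of the Main Results}\label{app:proofs}

\subsection{Proofs for Section~\ref{sec:sens}}\label{app:3}

\begin{proof}[Proof of Lemma~\ref{lem:ball}]
By right-continuity, $t<G_x^{-1}(u)$ if and only if $G_x(t)<u$. Also $G_x(R)=1$, since $x\in C$. Exchanging the order of integration therefore gives
\[
\delta_{\nu,s}(x)=\frac1s\int_0^s\!\!\int_0^R\mathbf 1\{G_x(t)<u\}\,dt\,du=\int_0^R\Big(1-\frac{\nu(B(x,t))}{s}\Big)_+dt .
\]
Replacing $\nu$ by $\nu'$ changes the last integrand by at most $|\nu(B(x,t))-\nu'(B(x,t))|/s$. Replacing $s$ by $s'$ then changes it by at most $1-s/s'\le(s'-s)/s$, the largest change occurring when the ball has mass $s$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sens}]
We have $|\mu_D(B)-\mu_{D'}(B)|\le1/n$ for every ball $B$. Lemma~\ref{lem:ball} with $s=s'=k/n$ gives $|\delta_D-\delta_{D'}|\le R/(mn)$ on $C$. Apply Proposition~\ref{prop:stab} in each degree.
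\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:est}]
Hoeffding's lemma \citep{Hoeffding} gives $\EE e^{\lambda(W-\EE W)}\le e^{\lambda^2/(8n)}$ for all real $\lambda$ when $W$ is an average of $n$ independent $[0,1]$-valued variables. We apply it to $W=\mu_D(B(x,t))$. For $x\in C$ put
\[
Z_{x,t}=\big|\mu_D(B(x,t))-\mu(B(x,t))\big|,\qquad Z_x=\frac1R\int_0^RZ_{x,t}\,dt .
\]
For $\lambda>0$, Jensen's inequality and $e^{|z|}\le e^z+e^{-z}$ give
\[
\EE e^{\lambda Z_x}\le\frac1R\int_0^R\EE e^{\lambda Z_{x,t}}\,dt\le2e^{\lambda^2/(8n)} .
\]
Markov's inequality with $\lambda=4nr$ yields $\PP(Z_x>r)\le2e^{-2nr^2}$ for every $r>0$.

Let $F$ be a maximal $R/n$-separated subset of $C$. Every point of $C$ is within $R/n$ of $F$, and comparing volumes gives $|F|\le(2n+1)^d\le(3n)^d$. Choose $r$ so that $2(3n)^de^{-2nr^2}=\beta$. With probability at least $1-\beta$ we have $Z_x\le r$ for all $x\in F$. On this event, Lemma~\ref{lem:ball} with $s=m$ and $s'=k/n\le m+1/n$ gives $|\delta_D-\delta_\mu|\le(R/m)(r+1/n)$ on $F$. Both functions are $1$-Lipschitz, so $|\delta_D-\delta_\mu|\le(R/m)(r+3/n)$ on $C$. Apply Proposition~\ref{prop:stab} in each degree.
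\end{proof}

\subsection{Proofs for Section~\ref{sec:mech}}\label{app:4}

\begin{proof}[Proof of Lemma~\ref{lem:mech}]
By Corollary~\ref{cor:sens} and the triangle inequality, changing one record multiplies each weight in \eqref{eq:mech}, and hence their sum, by a factor in $[e^{-\ep/2},e^{\ep/2}]$. This proves privacy. An output violating the stated inequality has at most $e^{-\ep\tau/(2\Delta)}=\beta/|\cY|$ times the weight of $\cQ$, so it has probability at most $\beta/|\cY|$. Sum over these outputs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\cQ\in\cY$ be closest to $\cP(\mu)$, and let $\alpha=\db(\cQ,\cP(\mu))$. With probability at least $1-2\beta$, the conclusions of Proposition~\ref{prop:est} and Lemma~\ref{lem:mech} both hold. Then $\db(\cQ,\cP(D))\le\alpha+\eta$. So $\PDP$ is within $\alpha+\eta+\tau$ of $\cP(D)$, and $\POPT$, by minimality, is within $\alpha+\eta$ of $\cP(D)$. Hence
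\begin{equation}\label{eq:oracle}
\db(\PDP,\cP(\mu))\le\alpha+2\eta+\tau,\qquad\db(\POPT,\cP(\mu))\le\alpha+2\eta ,
\end{equation}
and by the triangle inequality the sum in the theorem is at most $3\alpha+6\eta+\tau$.

For large $n$, each $\cP_q(\mu)$ has at most $M$ points, and rounding them to the grid gives $\alpha\le(\ell+1)R/n$. For fixed $\beta$, we have $\eta=O((\ell+1)\sqrt{\log n/n})$ and, by \eqref{eq:count}, $\tau=O((\ell+1)^2\log^2n/(n\ep))$. The implied constants depend only on $R$, $m$, $d$ and $\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\rho=\|a-b\|$, $K=\lfloor1/\ep\rfloor$ and $L=\lceil2k\ep\rceil$. Since $K\ge1/(2\ep)$, we have $LK\ge k$. For $0\le j\le L$, let $D_j$ have its first $\min\{jK,k\}$ entries equal to $a$ and the others equal to $b$.

All entries of $D_0$ equal $b$, while $D_L$ has at least $k$ copies of each of $a$ and $b$. Thus
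\[
\delta_{D_0}(x)=\|x-b\|,\qquad\delta_{D_L}(x)=\min\{\|x-a\|,\|x-b\|\}.
\]
The sub-level sets are one ball and a union of two balls, respectively, so $\cP_0(D_L)$ is $\cP_0(D_0)=\{(0,R)\}$ together with the extra point $(0,\rho/2)$. Every matching sends some point of $\cP_0(D_L)$ to the diagonal, and so $\db(\cP_0(D_0),\cP_0(D_L))\ge\rho/4$. (This remains true if $(0,R)$ is recorded as $(0,\infty)$ or omitted.)

By the triangle inequality, $\db(\cP_0(D_{j-1}),\cP_0(D_j))\ge\rho/(4L)$ for some $j$. The open bottleneck balls $S$ and $S'$ of radius $\rho/(8L)$ about these two diagrams are disjoint. Let $p=\PP(\cM(D_{j-1})\notin S)$ and $p'=\PP(\cM(D_j)\notin S')$. Since $H(D_{j-1},D_j)\le K\le1/\ep$, inequality \eqref{eq:group} gives
\[
1-p\le e\,\PP(\cM(D_j)\in S)\le e\,p' .
\]
Therefore $\max\{p,p'\}\ge1/(1+e)$, which is the first assertion.

If $m<1/2$, then $2k\le n$ for all $n\ge2/(1-2m)$. If also $n\ep\ge1$, then $L\le\lceil n\ep\rceil\le2n\ep$. So for each such $n$, some data set has error at least $\rho/(16n\ep)$ with probability at least $1/(1+e)$.
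\end{proof}

\section{Supplementary Examples}\label{app:ex}

In both examples $E=[0,1]$, $m=1/4$, $\ell=0$, $\ep=1$, $N=n$ is a multiple of $4$, and the grid is $\{(i/n,j/n):1\le i\le j\le n\}$.

\begin{example}[The rate $n^{-1/d}$ fails for $d=1$]\label{ex:one}
Let $M=\lceil\log n\rceil$, and let $\mu$ put mass $1/4$ at $0$ and mass $3/4$ at $1$. Then $\cP_0(\mu)=\{(0,1),(0,1/2)\}$. Let $J$ be the number of zeros in the sample, and put $w=1-J/k$. By the central limit theorem, $\sqrt n\,w$ converges in law to $N(0,3)$, so the probability of the event $n^{-1/2}\le w<1/4$ has a positive limit. On this event,
\[
\delta_D(x)=(1-w)x+w(1-x)\ \text{ on }[0,\tfrac12],\qquad\delta_D(x)=1-x\ \text{ on }[\tfrac12,1].
\]
Hence $\cP_0(D)=\{(0,1),(w,1/2)\}$, which is at distance $w$ from $\cP_0(\mu)$. This diagram has two points, so Lemma~\ref{lem:mech} with $\beta=1/2$ places $\PDP$ within $O(\log^2n/n)$ of it with conditional probability at least $1/2$. For large $n$, it follows that $\db(\PDP,\cP(\mu))\ge n^{-1/2}/2$ with probability bounded away from zero. The error is therefore not $\tilde O_p(1/n)$.
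\end{example}

\begin{example}[The output need not concentrate at $\POPT$]\label{ex:two}
Let $M=1$, and let $D$ consist of $n/2$ zeros and $n/2$ ones, so that $\cP_0(D)=\{(0,1),(0,1/2)\}$. A diagram with at most one point is at distance at least $1/4$ from $\cP_0(D)$, with equality exactly when it is a point of the square $[0,1/4]\times[3/4,1]$. This square contains of order $n^2$ grid points, all of maximal weight in \eqref{eq:mech}, so every output has probability $O(n^{-2})$. Whichever minimizer is chosen as $\POPT$, only $O(\log^{2c}n)$ outputs lie within $(\log^cn)/n$ of it, for any fixed $c>0$. Thus $\db(\PDP,\POPT)$ is not $\tilde O_p(1/n)$.
\end{example}

\end{document}
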